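# A Short Proof of a Corrected Transmission Interval Bound for Networked Control Systems with State-dependent Wireless Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wang, Orlik, Koike-Akino and Guo (arXiv:1708.06468) stated a bound on the transmission intervals under which a disturbance-free nonlinear system with state-dependent packet dropouts is asymptotically stable in expectation. This paper shows that the statement is false as printed and gives a short proof of a corrected one. The correction assumes input-to-state stability (ISS) in expectation, uses the lower instead of the upper constant of the error Lyapunov function, and transposes the transition matrix of the channel. Stability then holds if the supremum of the intervals is below the bound. Equality is allowed if the ISS estimate has convolution form. The proof compares the mean error with one scalar sawtooth function and invokes neither Markov jump system theory nor a small-gain theorem. Three counterexamples show that none of the three changes can be omitted.

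**Index Terms.** Networked control system, shadow fading, stochastic safety, maximum allowable transmission interval, comparison principle.

## I. Introduction

### A. Background and Motivation

Wireless control loops in a factory share the floor with vehicles that obstruct their radio links. The chance of losing a packet therefore depends on where the vehicles are and on the transmission power. A designer needs to know how often such a loop must transmit in order to remain stable.

The main theorem of Hu et al. [1, Theorem III.4] answers with a logarithmic formula for the maximum allowable transmission interval (MATI). This formula is the safety constraint in their co-design of motion and power policies. Their proof propagates a vector of moments, one for each channel mode, and then applies the ISS small-gain theorem.

That last step has a gap. The estimates in [1] contain expectations of suprema, whereas the small-gain argument needs suprema of expectations. A nonlinear system can remember a rare peak of the error for a long time, and this difference turns out to invalidate the statement itself. All references to [1] concern the arXiv text; the journal version was not consulted.

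### B. Related Work

The error Lyapunov function and the logarithmic MATI come from Nešić and Teel [2]. Expressing a transmission interval as the travel time of a scalar differential equation is an idea found in Carnevale, Teel and Nešić [3] and in Tabuada [4]. The sawtooth used here adapts it to first moments. The final limit argument is a scalar form of the time-splitting argument of Jiang, Teel and Praly [5].

For random transmissions, Hespanha and Teel [6] gave Lyapunov conditions for mean-square stability. Tabbara and Nešić [7] obtained stability in expectation from $\mathcal L_p$ gains. Bounding the dropout probability given the previous network state follows Quevedo, Ahlén and Johansson [8].

The closest later results are those of Hu and Tamba [9] and Ren et al. [10]. The latter also use contraction in expectation of the error function at transmissions. Both start from Lyapunov hypotheses and derive other bounds, so neither is a proof of the theorem in [1].

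### C. Contribution

The theorem of [1] cannot be proved at its printed strength. The first contribution of this paper is a short proof of a corrected version, Theorem III.5, with the same conclusion and a formula of the same shape. It makes three changes:

1. The ISS estimate is assumed to hold between expectations.
2. The constant $\overline w$ is replaced by $\underline w$.
3. The transition matrix is transposed.

The intervals must have supremum strictly below the bound, unless the ISS estimate has convolution form. That form holds for stable linear systems and, with a possibly larger gain, for all globally Lipschitz exponentially ISS systems. The proof uses two scalar moments and one comparison, whatever the number of channel modes.

The second contribution is a counterexample for each of the three changes. The main one is a globally Lipschitz, time-periodic plant and controller that satisfy the hypotheses of [1]. Under independent dropouts of any probability in $(0,1)$, this loop fails to converge for every transmission period in $(0,1]$.

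Section II fixes the model, Section III states the corrected theorem, and Section IV gives the counterexamples. Section V concludes, and the Appendix contains the remaining proofs.

**Notations.** The symbols $|\cdot|$ and $\|\cdot\|$ denote the vector infinity norm and its induced matrix norm, the largest absolute row sum. For a complex number, $|\cdot|$ is the modulus, and $(z)_+=\max\{z,0\}$ for real $z$. A function $\beta$ is of class $\mathcal{KL}$ if $\beta(\cdot,t)$ is continuous, strictly increasing, unbounded and zero at zero, and $\beta(s,\cdot)$ is nonincreasing with limit zero.

## II. System Model

### A. The Networked Control System

As in [1, Theorem III.4], there is no disturbance. The plant and the controller are

$$
\dot x_p=f_p(t,x_p,\hat u),\quad y=g_p(t,x_p),\qquad
\dot x_c=f_c(t,x_c,\hat y),\quad u=g_c(t,x_c).
$$

The four maps are Lipschitz, $g_p$ and $g_c$ are continuously differentiable, and solutions are taken to exist for all $t\ge0$. The signals $\hat y,\hat u$ hold the last values received.

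Let $0=t_0<t_1<\cdots$ be deterministic times with $t_k\to\infty$, and put $T_k=t_{k+1}-t_k$. The state $x=(x_p,x_c)$ and the error $e=(y-\hat y,\,u-\hat u)$ obey

$$
\dot x=f(t,x,e),\qquad \dot e=g(t,x,e),\qquad e(t_k^+)=(1-\gamma(k))\,e(t_k)\quad(k\ge1). \tag{1}
$$

Here $\gamma(k)$ is $1$ if packet $k$ arrives and $0$ otherwise. The initial values $x(0),e(0)$ are deterministic.

### B. State Dependent Dropout Channel Model

A *mode* is a pair consisting of a vehicle state and a power level. Under stationary policies the modes $\xi_k$ form a finite Markov chain. Following [1], its matrix is written

$$
(P_m)_{ij}=\Pr\{\xi_k=i\mid \xi_{k-1}=j\}.
$$

Given the chain, the $\gamma(k)$ are independent, and a packet sent in mode $i$ is lost with probability $\theta_i\in(0,1)$. Put $\Theta=\operatorname{diag}(\theta_i)$ and

$$
\rho=\|P_m^{\top}\Theta\|=\max_j\sum_i (P_m)_{ij}\,\theta_i\in(0,1). \tag{2}
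$$

**Definition II.1 (Stochastic Safety).** System (1) is *asymptotically safe in expectation* if some $\overline\beta\in\mathcal{KL}$ satisfies

$$
\mathbb E|x(t)|\le\overline\beta(|x(0)|,t),\qquad t\ge0,
$$

whenever $e(0)=0$ and $x(0)$ lies in the safe set, a given ball of positive radius about the origin.

This is property **E1** of [1]. The condition $e(0)=0$ is made explicit because the bound involves $x(0)$ only.

## III. Stochastic Safety

Three forms of the ISS hypothesis must be distinguished.

**Definition III.1.** Let $\overline\gamma_1>0$, and let $\beta\in\mathcal{KL}$ be concave in its first argument. Each estimate below is required for all $0\le b\le t$.

The subsystem $\dot x=f(t,x,e)$ is *ISS* if, for every initial state and input $e$,

$$
|x(t)|\le\beta(|x(b)|,t-b)+\overline\gamma_1\sup_{b\le s\le t}|e(s)|. \tag{3}
$$

It is *Exp-ISS* if moreover $\beta(s,t)=K_1\mathrm e^{-K_2t}s$ with $K_1,K_2>0$.

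It is *ISS in expectation* if the solutions of (1) satisfy

$$
\mathbb E|x(t)|\le\beta(\mathbb E|x(b)|,t-b)+\overline\gamma_1\sup_{b\le s\le t}\mathbb E|e(s)|. \tag{4}
$$

It is *ISS in convolution form* if there is $h\ge0$ with $\int_0^\infty h=\overline\gamma_1$ such that, for every initial state and input,

$$
|x(t)|\le\beta(|x(b)|,t-b)+\int_b^t h(t-s)\,|e(s)|\,ds. \tag{5}
$$

The hypothesis of [1] is (3). There the supremum is taken in the Euclidean norm, which is larger, so the examples of Section IV satisfy that version too. The hypothesis on the error is unchanged from [1].

**Assumption III.2.** There are a locally Lipschitz function $W$ and constants $\underline w,\overline w,L_1,L_2>0$ such that

$$
\underline w|e|\le W(e)\le\overline w|e|,\qquad \frac{d}{dt}W(e)\le L_1W(e)+L_2|x|.
$$

The second inequality holds almost everywhere along solutions between transmissions.

The first proposition collects standard estimates that verify (4) from the plant and controller alone.

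**Proposition III.3.** Estimate (5) implies (3) and (4) with the same $\beta$ and $\overline\gamma_1$. It holds in each of the following cases.

- (a) $f=Ax+Be$ with $A$ Hurwitz, and $\overline\gamma_1\ge\int_0^\infty\|\mathrm e^{At}B\|\,dt$.
- (b) A locally Lipschitz $V$ satisfies $|x|\le V(x)\le K|x|$ and $\dot V\le-\mu(V-\overline\gamma_1|e|)$ for some $\mu>0$.
- (c) The subsystem is Exp-ISS, and $f$ is globally $\ell$-Lipschitz in each of $x$ and $e$, uniformly in $t$. The gain in (5) is then $2\ell H\mathrm e^{\ell H}$, where $H=K_2^{-1}\ln(2K_1)$.

*Proof.* See Appendix B. ∎

The next proposition is the only place where the proof of the theorem uses the channel. Write

$$
m(t)=\mathbb E|x(t)|,\qquad v(t)=\mathbb E\,W(e(t)).
$$

**Proposition III.4.** Under Assumption III.2,

$$
\dot v\le L_1v+L_2m\ \text{ a.e. between transmissions},\qquad v(t_k^+)\le\rho\,v(t_k)\quad(k\ge1). \tag{6}
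$$

*Proof.* A bounded time interval admits finitely many dropout patterns, so the expectations are finite sums. Hence $m$ is continuous, $v$ is absolutely continuous between transmissions, and averaging gives the first inequality.

The modes and dropouts up to index $k-1$ determine $e(t_k)$. Given them, packet $k$ is lost with probability $\sum_i(P_m)_{i,\xi_{k-1}}\theta_i\le\rho$. Since $W(0)=0$, the second inequality follows. ∎

**Theorem III.5.** Let Assumption III.2 hold, and put

$$
\tau^*=\frac1{L_1}\ln\frac{L_2\overline\gamma_1+L_1\underline w}{L_2\overline\gamma_1+L_1\underline w\,\|P_m^{\top}\Theta\|}>0. \tag{7}
$$

Suppose that either

- (i) estimate (4) holds and $\sup_kT_k<\tau^*$, or
- (ii) estimate (5) holds and $T_k\in(0,\tau^*]$ for all $k$.

Then there is $\overline\beta\in\mathcal{KL}$ such that, for all initial values and all $t\ge0$,

$$
\mathbb E|x(t)|\le\overline\beta\big(|x(0)|+|e(0)|,\,t\big).
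$$

In particular, (1) is asymptotically safe in expectation.

*Proof.* See Appendix A. ∎

**Remark III.6.** Theorem III.4 of [1] asserts asymptotic safety in expectation under (3), Assumption III.2 and $T_k\in(0,\tau_0]$, where

$$
\tau_0=\frac1{L_1}\ln\frac{L_2\overline\gamma_1+L_1\overline w}{L_2\overline\gamma_1+L_1\overline w\,\|P_m\Theta\|}. \tag{8}
$$

If $P_m$ is symmetric, then $\rho=\|P_m\Theta\|$. If the modes are independent with law $\pi$, that is $(P_m)_{ij}=\pi_i$, then

$$
\rho=\sum_i\pi_i\theta_i\le\big(\max_i\pi_i\big)\sum_j\theta_j=\|P_m\Theta\|.
$$

For these channels Theorem III.5 covers the whole printed range $(0,\tau_0]$, provided that (5) holds and $\underline w=\overline w$.

## IV. Necessity of the Corrections

Each example below satisfies the hypotheses of [1, Theorem III.4] and violates its conclusion. Each remains a counterexample when the other two corrections are made.

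### A. The ISS Hypothesis

The first system sends and listens at different times. It hears a nonzero signal only when a run of dropouts leaves an old value in the receiver.

Let $\sigma(z)=z/(1+|z|)$. Choose $6$-periodic $C^1$ functions $\chi_1,\chi_2$ with values in $[0,1]$ such that

- $\chi_1=1$ on $[0,1]$, $\chi_1=0$ on $[2,5]$, and $|\dot\chi_1|\le2$;
- $\chi_2=1$ on $[3,4]$, and $\chi_2=0$ on $[0,2]\cup[5,6]$.

Thus $\chi_1\chi_2=0$. For $\varepsilon\in[0,1]$ put

$$
F(t,z,\nu)=-\varepsilon z-|z|\sigma(z)+\big(7\chi_2(t)\sigma(|\nu|)-|z|\big)_+ ,
$$

and consider

$$
\begin{aligned}
\dot x_p&=F(t,x_p,\hat u),& y&=\chi_1(t)\sigma(x_p),\\
\dot x_c&=F(t,x_c,\hat y),& u&=\chi_1(t)\sigma(x_c).
\end{aligned} \tag{9}
$$

All four maps are globally Lipschitz, and the output maps are $C^1$. The channel has one mode, with dropout probability $\theta\in(0,1)$.

**Theorem IV.1.** System (9) satisfies (3) and Assumption III.2 with

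$$
\overline\gamma_1=7,\qquad L_2=4,\qquad L_1=\underline w=\overline w=1,
$$

and it is Exp-ISS if $\varepsilon>0$. Let $T_k\equiv T\in(0,1]$ and $q=(1-\theta)\theta^{4/T}$, and suppose that $\mathrm e^{6\varepsilon}(1-q/2)<1$. If $x_p(0)=x_c(0)>0$ and $e(0)=0$, then

$$
\inf_{n\ge0}\mathbb E|x(6n)|>0 .
$$

*Proof.* See Appendix C. ∎

**Remark IV.2.** Here $\tau_0=\tau^*=\ln\frac{29}{28+\theta}>0$. For $\varepsilon=0$ the theorem applies to every $T\in(0,1]$, so the hypotheses of [1] do not guarantee any positive MATI. Taking $T<\tau^*$ and then $\varepsilon>0$ small shows that the change of gain in Proposition III.3(c) cannot be avoided in general.

### B. The Constants in the Formula

The other two examples use the linear loop

$$
\dot x_p=-x_p+2\hat u,\quad y=x_p,\qquad \dot x_c=-x_c-2\hat y,\quad u=x_c. \tag{10}
$$

Between transmissions, $\dot x=\dot e=Ax+Be$ with

$$
A=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix},\qquad B=\begin{bmatrix}0&-2\\2&0\end{bmatrix}.
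$$

The matrix $\mathrm e^{At}B$ is $2\mathrm e^{-t}$ times a rotation, so its norm is at most $3\mathrm e^{-t}$. Thus (5) holds with $\overline\gamma_1=3$. Assumption III.2 holds with $W=|e|$, $L_1=2$, $L_2=3$, $\underline w=1$ and any $\overline w\ge1$.

Let $e(0)=0$ and $z=x_p+\mathrm ix_c$, with $z(0)\ne0$. Then $\dot z=-z-2\mathrm i\hat z$, where $\hat z$ is the held value. Holding a fresh value for a time $D$ multiplies $z$ by

$$
G(D)=\mathrm e^{-D}-2\mathrm i(1-\mathrm e^{-D}).
$$

One has $|G(D)|^2\ge4/5$ for all $D\ge0$, and $|G(D)|>5/4$ for $D\ge1$.

**Example IV.3 (The constant $\overline w$).** Take one mode with $\theta=1/10$, and $\overline w=1000$. Then $\tau_0=\frac12\ln\frac{2009}{209}>1$, so (8) admits $T_k\equiv1$. Every completed holding interval has length at least $1$. Hence $|z(t)|^2\ge\frac45|z(0)|^2$ for all $t$ on every sample path.

**Example IV.4 (The transposition).** Take $\overline w=1$ and one power level. Let the modes be the vertices of a complete binary tree of depth $24$. An internal vertex moves to either child with probability $1/2$, and a leaf moves to the root. With $\delta=2^{-25}$, let the dropout probability be $\delta$ at the leaves and $1-\delta$ elsewhere.

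The row of $P_m\Theta$ for the root sums to $2^{24}\delta=1/2$, and every other row sums to $(1-\delta)/2$. Therefore $\tau_0=\frac12\ln\frac{11}{10}>\frac1{25}$.

Take $T_k\equiv1/25$ and start at a leaf. With probability $(1-\delta)^{25n}$, the packets received in $(0,n]$ are exactly those sent at integer times. Hence

$$
\mathbb E|z(n)|\ge\Big(\tfrac54(1-\delta)^{25}\Big)^n|z(0)|\longrightarrow\infty .
$$

## V. Conclusion

The MATI theorem of [1] is false as printed. Under ISS in expectation, the corrected bound (7) follows from a scalar comparison for intervals whose supremum is below it. Under ISS in convolution form, the endpoint is allowed as well. Whether (4) alone suffices at the endpoint is not settled here.

A co-design based on this bound should constrain $\|P_m^{\top}\Theta\|$, the largest probability of losing the next packet given the current mode. Disturbances, almost sure safety and the optimization algorithms of [1] are not treated in this paper.

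## Appendix

### A. Proof of Theorem III.5

Let $T=\sup_kT_k\le\tau^*$. The function

$$
c\longmapsto\frac1{L_1}\ln\frac{L_1c+L_2}{\rho L_1c+L_2}
$$

increases continuously and strictly from $0$ to $\tau^*$ on $[0,\underline w/\overline\gamma_1]$. Fix the $c$ at which it equals $T$. Then $\rho\mathrm e^{L_1T}=\mathrm e^{-\lambda T}$ for some $\lambda>0$, and the solution of

$$
\dot\varphi=L_1\varphi+L_2,\qquad\varphi(0)=\rho c
$$

increases to $\varphi(T)=c$. Define the sawtooth $\psi(s)=\varphi(s-t_k)$ for $s\in(t_k,t_{k+1}]$, with $\psi(0)=\rho c$. It satisfies $0<\psi\le c$ and $\psi(t_k^+)\ge\rho\psi(t_k)$.

*Comparison.* Fix $0\le a\le t$, and put $M=\max_{[a,t]}m$ and $d=v-M\psi$. By (6), on $[a,t]$ one has $\dot d\le L_1d$ between transmissions and $d(t_k^+)\le\rho\,d(t_k)$ at them. The interval $[a,s)$ contains at least $(s-a)/T-1$ transmissions, and $d(a)\le v(a)$. Therefore

$$
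v(s)\le M\psi(s)+\rho^{-1}\mathrm e^{-\lambda(s-a)}v(a),\qquad a\le s\le t. \tag{11}
$$

Assume (i). Insert (11) into (4), using $\mathbb E|e|\le v/\underline w$. For $a\le b\le t$ this gives

$$
m(t)\le\beta(m(b),t-b)+C\mathrm e^{-\lambda(b-a)}v(a)+\kappa\max_{[a,t]}m, \tag{12}
$$

where $C=\overline\gamma_1/(\rho\underline w)$ and $\kappa=c\overline\gamma_1/\underline w<1$.

*Boundedness.* Let $|x(0)|+|e(0)|\le R$. Take $a=b=0$ in (12) and maximize over a bounded time interval. This yields

$$
m(t)\le\alpha(R):=\frac{\beta(R,0)+C\overline wR}{1-\kappa},\qquad t\ge0.
$$

By (11), also $v(t)\le c\,\alpha(R)+\overline wR/\rho$.

*Convergence.* Let $\overline m(R,t)\le\alpha(R)$ be the supremum of $m(s)$ over all $s\ge t$ and all such initial values. Take $a=t/3$ and $b=2t/3$ in (12). Its first two terms then tend to zero as $t\to\infty$, uniformly over these initial values. Thus

$$
\overline m(R,t)\le\kappa\,\overline m(R,t/3)+o(1).
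$$

Since $\kappa<1$, the nonincreasing function $\overline m(R,\cdot)$ has limit zero. As $\overline m$ is nondecreasing in $R$, the function

$$
\overline\beta(R,t)=R\mathrm e^{-t}+\frac1R\int_R^{2R}\overline m(r,t)\,dr,\qquad \overline\beta(0,t)=0,
$$

is of class $\mathcal{KL}$ and dominates $\overline m$. This proves case (i).

*The endpoint.* Assume (ii), and extend $\psi$ by zero to negative times. Take expectations in (5), apply Jensen's inequality to $\beta$, and insert (11). This gives (12) with the same $C$ and

$$
\kappa=\frac1{\underline w}\,\sup_{t\ge0}\int_0^\infty h(r)\,\psi(t-r)\,dr .
$$

It remains to show that $\kappa<1$. Choose an interval $I\subset[0,\infty)$ of length $T$ with $\int_Ih=2\eta>0$. Choose $\delta\in(0,T/2)$ such that $h$ has integral at most $\eta$ over every subset of $I$ of measure at most $2\delta$.

The set $\{\psi>\varphi(T-\delta)\}$ consists of intervals of length at most $\delta$, separated by gaps of length at least $T-\delta$. The window $t-I$ meets at most two of them. Hence $\psi(t-r)\le\varphi(T-\delta)$ on a set of $r$ over which $h$ has integral at least $\eta$. It follows that

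$$
\underline w\,\kappa\le c\overline\gamma_1-\eta\big(c-\varphi(T-\delta)\big)<\underline w .
$$

The boundedness and convergence steps now apply unchanged. ∎

### B. Proof of Proposition III.3

Bounding $|e|$ by its supremum in (5) gives (3). Taking expectations first, and applying Jensen's inequality to $\beta$, gives (4).

Case (a) is the variation of constants formula, with $h$ enlarged if necessary. In case (b), integration gives (5) with $\beta(s,t)=K\mathrm e^{-\mu t}s$ and $h(t)=\overline\gamma_1\mu\mathrm e^{-\mu t}$.

In case (c), compare $x$ with the zero-input solution that starts from $x(b)$ at time $b$. For $0\le t-b\le H$, Gronwall's inequality gives

$$
|x(t)|\le K_1\mathrm e^{-K_2(t-b)}|x(b)|+\ell\mathrm e^{\ell H}\int_b^t|e(s)|\,ds .
$$

The first coefficient is $1/2$ when $t-b=H$. For general $b\le t$, iterate backwards from $t$ in steps of length $H$, ending with one shorter step. This yields (5) with

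$$
\beta(s,t)=K_12^{1-t/H}s,\qquad h(t)=\ell\mathrm e^{\ell H}2^{-\lfloor t/H\rfloor},
$$

and $\int_0^\infty h=2\ell H\mathrm e^{\ell H}$. ∎

### C. Proof of Theorem IV.1

*The ISS estimate.* Put $\phi(r)=\varepsilon r+r^2/(1+r)$. Let $\beta(s,t)$ be the solution at time $t$ of $\dot r=-\phi(r)$, $r(0)=s$. Then $\beta\in\mathcal{KL}$ and $s\mathrm e^{-2t}\le\beta(s,t)\le s\mathrm e^{-\varepsilon t}$. Since $\phi$ is convex, the derivative

$$
\partial_s\beta(s,t)=\exp\Big(-\int_0^t\phi'(\beta(s,\tau))\,d\tau\Big)
$$

is nonincreasing in $s$. Thus $\beta(\cdot,t)$ is concave.

Whenever $\chi_2>0$, one has $u=0$ and hence $|\hat u|\le|e|$. So the last term of $F$ vanishes while $|x_p|>7|e|$, and then $\frac d{dt}|x_p|=-\phi(|x_p|)$. It follows that

$$
|x_p(t)|\le\max\Big\{\beta(|x_p(b)|,t-b),\ 7\sup_{[b,t]}|e|\Big\}.
$$

The same holds for $x_c$. This proves (3), and Exp-ISS when $\varepsilon>0$.

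*The error estimate.* Whenever $\chi_1>0$, one has $\chi_2=0$ and hence $|\dot x_p|\le2|x_p|$. Therefore

$$
|\dot y|\le|\dot\chi_1||x_p|+\chi_1|\dot x_p|\le4|x_p|,
$$

and likewise $|\dot u|\le4|x_c|$. So $|\dot e|\le4|x|$ between transmissions, and $W=|e|$ satisfies Assumption III.2 with the stated constants.

*Failure of convergence.* By symmetry, $x_p=x_c=:z$. Since $\dot z\ge-2z$, this function stays positive. Since also $\dot z\ge-\varepsilon z-z^2$, its reciprocal $Y=1/z$ satisfies $\dot Y\le\varepsilon Y+1$. Thus

$$
Y(t+s)\le\mathrm e^{\varepsilon s}\big(Y(t)+s\big),\qquad s\ge0. \tag{13}
$$

Let $t'$ be the first transmission time in $(6n,6n+1]$. Let $A_n$ be the event that this packet arrives and every packet in $(t',6n+4]$ is lost. Then $\Pr(A_n)\ge q$, and $A_n$ is independent of $Y(6n)$.

On $A_n$, put $\zeta=\sigma(\sigma(z(t')))$, so that $1/\zeta=Y(t')+2$. Throughout $[6n+3,6n+4]$ one has $\dot z\ge7\zeta-3z$, whence

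$$
z(6n+4)\ge\tfrac73(1-\mathrm e^{-3})\,\zeta\ge2\zeta .
$$

That is, $Y(6n+4)\le\frac12Y(t')+1$. On $A_n$, apply (13) over $[6n,t']$ and $[6n+4,6n+6]$. Off $A_n$, apply it over the whole period. In both cases,

$$
Y(6n+6)\le\mathrm e^{6\varepsilon}\Big(\big(1-\tfrac12\mathbf 1_{A_n}\big)Y(6n)+6\Big).
$$

Taking expectations gives

$$
\mathbb EY(6n+6)\le\mathrm e^{6\varepsilon}(1-q/2)\,\mathbb EY(6n)+6\mathrm e^{6\varepsilon}.
$$

The coefficient is below one, so $\sup_n\mathbb EY(6n)<\infty$. By Jensen's inequality, $\mathbb E|x(6n)|\ge1/\mathbb EY(6n)$, which is bounded away from zero. ∎

## References

[1] B. Hu, Y. Wang, P. Orlik, T. Koike-Akino, and J. Guo, "Co-design of safe and efficient networked control systems in factory automation with state-dependent wireless fading channels," arXiv:1708.06468, 2017. Journal version: *Automatica*, vol. 105, pp. 334–346, 2019.

[2] D. Nešić and A. R. Teel, "Input-output stability properties of networked control systems," *IEEE Trans. Autom. Control*, vol. 49, no. 10, pp. 1650–1667, 2004.

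[3] D. Carnevale, A. R. Teel, and D. Nešić, "A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems," *IEEE Trans. Autom. Control*, vol. 52, no. 5, pp. 892–897, 2007.

[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

[5] Z.-P. Jiang, A. R. Teel, and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Systems*, vol. 7, no. 2, pp. 95–120, 1994.

[6] J. P. Hespanha and A. R. Teel, "Stochastic impulsive systems driven by renewal processes," in *Proc. Int. Symp. Mathematical Theory of Networks and Systems*, 2006.

[7] M. Tabbara and D. Nešić, "Input-output stability of networked control systems with stochastic protocols and channels," *IEEE Trans. Autom. Control*, vol. 53, no. 5, pp. 1160–1175, 2008.

[8] D. E. Quevedo, A. Ahlén, and K. H. Johansson, "State estimation over sensor networks with correlated wireless fading channels," *IEEE Trans. Autom. Control*, vol. 58, no. 3, pp. 581–593, 2013.

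[9] B. Hu and T. A. Tamba, "Optimal transmission power and controller design for networked control systems under state-dependent Markovian channels," *IEEE Trans. Autom. Control*, vol. 67, pp. 5669–5676, 2022. Preprint: arXiv:2011.13980.

[10] W. Ren, W. Wang, Z.-R. Pan, X.-M. Sun, A. R. Teel, and D. Nešić, "Emulation-based stabilization for networked control systems with stochastic channels," arXiv:2401.11677, 2024.
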